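# Universal Representations for Linear Probing under Covariate Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A frozen representation is robust if every predictor that fits it on a source domain also does well on the target. Ruan, Dubois and Maddison showed that, for unrestricted predictors, this forces the representation to have the same support in all domains. They left open restricted predictors, finite samples and approximate optimality. We treat all three for linear probes and a family of downstream tasks, and find that identifiability of the task replaces support match. Our main theorem covers any family of linear classifiers generated by a small circuit. It gives one stochastic encoder on which every empirical risk minimizer competes with the best learning algorithm, under every covariate shift, using polynomially more labels. We also study representations that keep all tasks exactly separable. For task families of low rank, the number of labels they need is polynomially equivalent to the circuit complexity of transfer. For an explicit family of high rank, they need superpolynomially more labels than representations that allow a small loss.

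## 1 Introduction

A common recipe for domain generalization (DG) is to freeze an encoder and fit a linear probe by empirical risk minimization (ERM) on the source. The recipe looks restrictive. The encoder sees one input at a time and never sees its label. The probe knows nothing about the target, and may be any minimizer of the training error. How much is lost compared with an algorithm designed for the shift at hand?

Ruan et al. (2022) answered this for unrestricted predictors and infinite data: a representation is optimal exactly when it preserves the Bayes risk and its support does not depend on the domain. For a representation shared by many tasks, this is a severe requirement. Every combination of labels that occurs anywhere must occur in every domain. Ruan et al. expected that restricting the predictor would weaken the requirement. They raised this problem together with those of finite samples and approximate optimality.

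We show that, with linear probes, the recipe is statistically universal up to a polynomial overhead. Suppose the tasks are linear classifiers whose weights are generated by a circuit of size $N$, as zero-shot classifiers are generated by a text encoder. We construct a noise layer that forces every nearly optimal probe to act as one of these classifiers. On this representation, for all sources and targets at once,

$$
\text{risk of the worst ERM with } \tilde O(N^6m)\text{ labels}\ \le\ 3\cdot\big(\text{minimax risk with } m \text{ labels}\big)+\frac1m .
$$

The minimax learner knows both domains and has unlimited computation. Our encoder knows neither domain, and their supports may be disjoint.

Our contributions are:

- a necessary and sufficient condition for an optimal representation to exist, which involves only pairs of tasks (Theorem 1);
- the finite-sample guarantee above (Theorem 2), and a proof that a polynomial dependence on $N$ is unavoidable (Proposition 2);
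- an equivalence between labels and computation for representations that keep a low-rank task family exactly separable (Theorem 3);
- an unconditional superpolynomial lower bound for exactly separable representations of an explicit family (Theorem 4).

## 2 Background: domain generalization and linear probes

Let $\mathcal X$ be a finite set of inputs. None of our bounds depends on its size. A *domain* is a distribution on $\mathcal X$, and we write $s$ for the source and $t$ for the target. A *task* is a map $f$ from $\mathcal X$ onto a set $\mathcal Y_f$ of labels. Covariate shift means that the same $f$ labels every domain. The designer of the representation knows a finite family $\mathcal F$ of tasks, but not which one will be learned.

An *encoder* $q$ assigns to each input $x$ a discrete distribution $q(\cdot\mid x)$ on $\mathbb R^r$. We say that $x$ *emits* $z$ if $q(z\mid x)>0$. The same encoder is used for training and testing.

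A *linear probe* $\theta=(\theta_a)_{a\in\mathcal Y_f}$ is correct on $(z,y)$ if $\theta_y\cdot z>\theta_b\cdot z$ for all $b\ne y$. For labels $\pm1$ we use a single vector $\theta$, which is correct if $y\,\theta\cdot z>0$. Probes have no intercept, and ties count as errors. The risk $R_t^f(\theta)$ is the probability of an error on $(Z,f(X))$, where $X\sim t$ and $Z\sim q(\cdot\mid X)$.

An encoder is *lossless* if each $f\in\mathcal F$ has a probe $\theta^f$ that is correct on $(z,f(x))$ whenever $x$ emits $z$. This is the linear version of the discriminative requirement of Ruan et al.

## 3 Optimal representations for linear probes

We begin with idealized DG (IDG), where the probe minimizes the population risk on the source. All proofs are in Appendix B.

### 3.1 Defining optimal representations

Fix a set $\mathcal D$ of domains whose supports cover $\mathcal X$.

**Definition.** An encoder is *optimal for IDG* if, for all $f\in\mathcal F$ and $s,t\in\mathcal D$, minimizers of $R_s^f$ exist and all of them have $R_t^f=0$.

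**Assumption (this section only).** Each task has at least two labels, and each label occurs in each domain.

This is the invariance of Bayes predictions assumed by Ruan et al., for the 0-1 loss.

### 3.2 Characterizing when optimal representations exist

Call $\mathcal F$ *identifiable* if every dependence between two tasks that holds on one domain holds everywhere. That is, for all $f,g\in\mathcal F$, all $s\in\mathcal D$ and all maps $\tau:\mathcal Y_f\to\mathcal Y_g$,

$$
g=\tau\circ f\ \text{ on }\operatorname{supp}s\quad\Longrightarrow\quad g=\tau\circ f\ \text{ on }\mathcal X .
$$

For binary tasks with $\mathcal F=-\mathcal F$, this says that no two tasks agree on a whole domain. Without it, no algorithm can transfer perfectly.

Give each task a block of integer scores, one per label. Let $\mathrm{Cell}(x)$ contain the score vectors whose top label is correct in every block:

$$
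\mathrm{Cell}(x)=\Big\{z\in\prod_{g\in\mathcal F}\mathbb Z^{\mathcal Y_g}:\ z_{g,g(x)}>z_{g,c}\ \text{ for all } g \text{ and all } c\ne g(x)\Big\}.
$$

**Theorem 1.** *An encoder that is optimal for IDG exists if and only if $\mathcal F$ is identifiable. In that case, every encoder with $\operatorname{supp}q(\cdot\mid x)=\mathrm{Cell}(x)$ for all $x$ is optimal.*

Such encoders solve a variational problem that does not mention domains. Fix a prior $\pi$ with full support on the score vectors. For each $x$, minimize $\mathrm{KL}(q(\cdot\mid x)\,\|\,\pi)$ subject to every block predicting its task. The solution is $\pi$ conditioned on $\mathrm{Cell}(x)$. Thus a variational information bottleneck (Alemi et al., 2017) with fixed prior and decoders is optimal whenever any encoder is.

Both the noise and the restriction to linear probes matter.

**Proposition 1.** *Let the tasks be binary. Suppose that $s,t\in\mathcal D$ share no label pattern up to sign, so that $(g(x))_{g\in\mathcal F}\ne\pm(g(x'))_{g\in\mathcal F}$ for all $x\in\operatorname{supp}s$ and $x'\in\operatorname{supp}t$. Then no encoder is optimal for unrestricted predictors. Moreover, no encoder with finitely many outputs, and hence no deterministic encoder, is optimal for linear probes.*

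For example, take $k$ binary attributes as tasks, and let each of two domains contain $\lceil4\log_2k\rceil$ random attribute patterns. By a union bound, with probability tending to one, the assumption holds, the tasks are identifiable, and Proposition 1 applies. Linear probes then transfer perfectly on the encoders of Theorem 1, although the source and target representations have disjoint supports.

## 4 Learning from finitely many labels under covariate shift

The encoders of Theorem 1 use a block per task and come with no finite-sample guarantee. We now remove both limitations. From here on, tasks are maps $\mathcal X\to\{\pm1\}$ and $\mathcal F=-\mathcal F$.

Given $n$ independent encoded and labeled source examples, let $\mathrm{ERM}$ be the set of probes with the fewest training errors. Define

$$
\mathrm{DG}_n(q;s,t)=\max_{f\in\mathcal F}\ \mathbb E\Big[\sup_{\theta\in\mathrm{ERM}}R_t^f(\theta)\Big].
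$$

Our benchmark is the minimax risk $\mathrm{Opt}_m(s,t)$. This is the smallest expected target error, in the worst case over $f\in\mathcal F$, of any learner given $m$ labeled raw inputs from $s$. The learner may depend on $\mathcal F$, $s$ and $t$.

### 4.1 One encoder for every shift

**Definition.** The family $\mathcal F$ has *description length* $N$ if

$$
\mathcal F=\big\{x\mapsto\pm\operatorname{sign}\big(G(p)\cdot\phi(x)\big):\ p\text{ an input of }G\big\}.
$$

Here $\phi:\mathcal X\to\mathbb Z^d$ is arbitrary, $d\le N$, and $G$ is a Boolean circuit with at most $N$ wires that outputs a vector in $\mathbb Z^d$. All coordinates have at most $N$ bits, and $G(p)\cdot\phi(x)$ is never zero.

For a quantized CLIP model (Radford et al., 2021), $\phi$ is the image encoder, $p$ is a pair of captions, and $G(p)$ is the difference of their embeddings. Ties are removed by using $(2\phi,1)$ and $(G,1)$. The family then consists of all binary zero-shot classifiers with captions of a given length, and may be exponentially large.

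**Theorem 2 (Universality).** *There is an absolute constant $C$ with the following property. Let $\mathcal F$ have description length $N$, and let $m\ge2$. There is an encoder $q$ of dimension $O(N^2)$ such that, for all domains $s,t$ and all $n\ge CN^6m\log(Nm)$,*

$$
\mathrm{DG}_n(q;s,t)\le 3\,\mathrm{Opt}_m(s,t)+\frac1m .
$$

*The same bound holds for the target risk of every probe whose source risk is within $1/(CN^2m)$ of the minimum. The encoder applies a random affine map to $\phi(x)$, and is built from $G$ and $m$ in polynomial time.*

Most of the time, the encoder outputs $\phi(x)$ padded with zeros. Occasionally it outputs a *test* vector that involves the padding. To do well on the tests, a probe must store in its extra weights a computation of $G$ that produces its main weights. A spurious linear classifier has no such computation, so it pays in source risk even if it separates the source features perfectly.

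This is consistent with the no-free-lunch result of Ruan et al., which allows arbitrary labels outside the source. Here knowledge of the task family takes the place of knowledge of the target. However, that knowledge must be concise.

For $h:\{\pm1\}^k\to\{\pm1\}$, take $\mathcal X=\{0,1,\dots,k,*\}$ and

$$
\mathcal F_h=\big\{f:\ f(*)=f(0)\,h\big(f(0)f(1),\dots,f(0)f(k)\big)\big\}.
$$

Let $s$ be uniform on $\{0,\dots,k\}$, and let $t$ be the point mass at $*$. A learner that has seen every source point knows the task, so $\mathrm{Opt}_m(s,t)\le(k+1)e^{-m/(k+1)}$.

**Proposition 2 (No free lunch for long descriptions).** *There is $c>0$ such that the following holds for all but a vanishing fraction of functions $h$, as $k\to\infty$. Every encoder for $\mathcal F_h$ with $\mathrm{DG}_n(q;s,t)\le2/5$ has $n\ge c\,2^{k/3}$, whatever its dimension and precision.*

Each $\mathcal F_h$ has description length $O(2^k)$, using one-hot features. Hence the factor $N^6$ in Theorem 2 cannot be replaced by any power of $N$ below $N^{1/3}$.

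### 4.2 Lossless representations: labels and computation

The encoder of Theorem 2 is slightly lossy. Its best probe has positive risk, though at most $1/(3m)$, and ERM on nonseparable data is NP-hard in general. On a lossless representation, ERM is a linear program, and any method that separates the training set returns an ERM. We now determine what this convenience costs.

**Definition.** A *learner of size $T$* for $(s,t)$ receives inputs $x_1,\dots,x_T\sim s$ and a test input $x^*\sim t$. From these unlabeled inputs and its own randomness, it chooses in an arbitrary way a circuit $\Pi$ with at most $T$ gates. Its error is

$$
\max_{f\in\mathcal F}\ \mathbb P\big[\Pi(f(x_1),\dots,f(x_T))\ne f(x^*)\big].
$$

Only computation on labels is counted. In particular, every polynomial-time DG or domain adaptation algorithm gives a learner of polynomial size.

The *rank* of $\mathcal F$ is the dimension of its span in $\mathbb R^{\mathcal X}$. For example, tasks that are invariant under an augmentation with $d$ equivalence classes have rank at most $d$.

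**Theorem 3 (Labels are equivalent to computation).**

*(a) Let $\mathcal F$ have rank $d$, let $\mathcal P$ be a finite set of source-target pairs, and let $\alpha\in[0,1]$ and $\varepsilon\in(0,1)$. Suppose that each pair has a learner of size $T$ with error at most $\alpha$. Then there is a lossless encoder with outputs in $\{-2,\dots,2\}^r$ such that*

$$
\mathrm{DG}_n(q;s,t)\le3\alpha+\varepsilon\qquad\text{for all }(s,t)\in\mathcal P\text{ and all }n\ge n_0,
$$

*where $r$ and $n_0$ are polynomial in $T,d,|\mathcal P|$ and $1/\varepsilon$.*

*(b) Suppose a lossless encoder with $B$-bit integer outputs, of any dimension, has $\mathrm{DG}_n(q;s,t)\le\alpha$. Then $(s,t)$ has a learner of size $\mathrm{poly}(n,B)$ with error at most $\alpha$.*

Consider $\mathcal F_h$, which has rank at most $k+2$. A lossless encoder of constant precision can reach risk $1/5$ with $\mathrm{poly}(k)$ labels if and only if $h$ has circuits of size $\mathrm{poly}(k)$. For the "only if" direction, take the majority of $O(k)$ runs of the learner in (b) and fix its randomness.

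One might hope to replace the rank in (a) by the description length. This is impossible.

**Theorem 4 (The price of being lossless).** *There are explicit families $\mathcal F_k$ of description length $\mathrm{poly}(k)$, and pairs $(s,t)$ having learners of size $\mathrm{poly}(k)$ with error at most $1/100$, such that the following holds. Every lossless encoder with $\mathrm{DG}_n(q;s,t)\le1/5$ has $n\ge k^{\Omega(\log k)}$, whatever its dimension and precision.*

On these families, Theorem 2 reaches risk $1/5$ with $\mathrm{poly}(k)$ labels. So neither requirement for unrestricted predictors carries over to linear probes with finitely many labels. Support match is unnecessary, and preserving the Bayes risk exactly can cost superpolynomially many labels.

## 5 Related work

**Provably robust representations.** Ben-David et al. (2010) and Johansson et al. (2019) bound the target risk through divergences or support overlap. Ruan et al. (2022) give necessary and sufficient conditions for unrestricted predictors, and we use their worst-case criterion. Dubois et al. (2020, 2022) characterize optimal representations for restricted probes without a shift. Our $\mathrm{DG}_n$ is the two-domain version of the criterion in the latter paper, which treats deterministic encoders and the family of all invariant tasks.

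**Linear probes under shift.** Ahuja et al. (2021) show that support overlap is needed when any halfspace may be the labeling rule. HaoChen et al. (2022) prove transfer for a particular probe under connectivity assumptions on the augmentations. Uselis et al. (2026) characterize embeddings on which max-margin probes generalize compositionally. Our guarantees hold for every risk minimizer, and Theorem 2 assumes nothing about the domains.

**Transfer with a known hypothesis class.** Hanneke and Kpotufe (2024) express transfer rates through the largest target error of a hypothesis with small source error. Aaronson et al. (2026) obtain guarantees from sparsity. In these works the learner searches the right class. The comparison with $\mathrm{Opt}_m$ in our proof is the standard two-point argument from this literature. What is new in Theorem 2 is that an encoder can impose the class on a probe that does not know it.

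**Noise and universality.** Noise in representations is a known regularizer (Achille and Soatto, 2018), and Rajput et al. (2019) study how augmentation forces a margin on every separator. Abbe and Sandon (2020) show that stochastic gradient descent on a designed network can emulate efficient learners. We design only the features and have no control over the optimizer. Chornomaz et al. (2024) study the dimension needed to reduce learning to halfspaces, without a shift.

**Techniques.** Writing gates as linear inequalities is classical (Dobkin et al., 1979), and Hrubeš (2020) relates circuits to linear programs with exponentially small perturbations. Forcing Boolean values with contradictory constraints comes from hardness proofs for halfspaces (Amaldi and Kann, 1995). Our tensor products resemble the lifts of Lovász and Schrijver (1991). Proposition 2 uses the counting method of Alon et al. (1985). Theorem 4 combines Forster's transform with a high-degree witness, as in Razborov and Sherstov (2010). Its dimension reduction is a pinning argument (cf. Coja-Oghlan et al., 2020), and its hard tasks are the short conjunctions used in statistical query lower bounds (Feldman, 2012).

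## 6 Conclusion

With linear probes, perfect transfer requires only that each domain identify the task. For concisely described task families, one frozen encoder makes ERM competitive with every learner under every covariate shift. If the representation must keep the tasks exactly separable, then the labels must also pay for the computation that transfer requires.

These results concern what representations can achieve, and are not practical training methods. The overheads are large, the margins can be exponentially small, and the task family must be known. We also assumed deterministic labels. It remains open where the exponent in Theorem 2 lies between $1/3$ and $6$, and whether the gap in Theorem 4 can be exponential.

## References

- Aaronson, Lee and Li (2026). Sparsity and out-of-distribution generalization. arXiv:2603.07388.
- Abbe and Sandon (2020). Poly-time universality and limitations of deep learning. arXiv:2001.02992.
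- Achille and Soatto (2018). Information dropout. *IEEE TPAMI*.
- Ahuja et al. (2021). Invariance principle meets information bottleneck for out-of-distribution generalization. *NeurIPS*.
- Alemi, Fischer, Dillon and Murphy (2017). Deep variational information bottleneck. *ICLR*.
- Alon, Frankl and Rödl (1985). Geometrical realization of set systems and probabilistic communication complexity. *FOCS*.
- Amaldi and Kann (1995). The complexity and approximability of finding maximum feasible subsystems of linear relations. *Theoret. Comput. Sci.*
- Ben-David et al. (2010). A theory of learning from different domains. *Machine Learning*.
- Boucheron, Bousquet and Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: PS*.
- Chornomaz, Moran and Waknine (2024). On reductions and representations of learning problems in Euclidean spaces. arXiv:2411.10784.
- Coja-Oghlan, Ergür, Gao, Hetterich and Rolvien (2020). The rank of sparse random matrices. *SODA*.
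- Dobkin, Lipton and Reiss (1979). Linear programming is log-space hard for P. *Inform. Process. Lett.*
- Dubois, Kiela, Schwab and Vedantam (2020). Learning optimal representations with the decodable information bottleneck. *NeurIPS*.
- Dubois, Hashimoto, Ermon and Liang (2022). Improving self-supervised learning by characterizing idealized representations. *NeurIPS*.
- Feldman (2012). A complete characterization of statistical query learning with applications to evolvability. *JCSS*.
- Forster (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*.
- Hanneke and Kpotufe (2024). Help me help you: the aggregate value of source and target data in transfer learning. arXiv:2408.16189.
- HaoChen, Wei, Kumar and Ma (2022). Beyond separability: analyzing the linear transferability of contrastive representations to related subpopulations. *NeurIPS*.
- Hopkins, Kane, Lovett and Mahajan (2020). Point location and active learning: learning partitions almost optimally. *FOCS*.
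- Hrubeš (2020). On ε-sensitive monotone computations. *Comput. Complexity*.
- Johansson, Sontag and Ranganath (2019). Support and invertibility in domain-invariant representations. *AISTATS*.
- Lovász and Schrijver (1991). Cones of matrices and set-functions and 0-1 optimization. *SIAM J. Optim.*
- Pollack and Roy (1993). On the number of cells defined by a set of polynomials. *C. R. Acad. Sci. Paris*.
- Radford et al. (2021). Learning transferable visual models from natural language supervision. *ICML*.
- Rajput, Feng, Charles, Loh and Papailiopoulos (2019). Does data augmentation lead to positive margin? *ICML*.
- Razborov and Sherstov (2010). The sign-rank of AC⁰. *SIAM J. Comput.*
- Ruan, Dubois and Maddison (2022). Optimal representations for covariate shift. *ICLR*.
- Uselis, Dittadi and Oh (2026). Compositional generalization requires linear, orthogonal representations in vision embedding models. *ICML*.
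- Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*.

## Appendix A. Preliminaries

### A.1 Notation

The letter $C$ denotes absolute constants, and $e_i$ denotes a standard basis vector. Circuits use NAND gates, and a *wire* is an input or a gate. Labels $\pm1$ enter circuits as bits $1,0$.

Give each wire a variable $b_k$, and add a variable $b_0$. The *gate inequalities* are $b_0\ge0$, the bounds $0\le b_k\le b_0$, and, for each gate $k=\mathrm{NAND}(i,j)$,

$$
b_k\ge b_0-b_i,\qquad b_k\ge b_0-b_j,\qquad b_k\le2b_0-b_i-b_j .
$$

Each has the form $c\cdot b\ge0$, with $c$ integral and $\|c\|_1\le5$. Their 0/1 solutions with $b_0=1$ are exactly the computations of the circuit.

### A.2 Standard results

**Fact 1** (VC bounds; see Boucheron et al., 2005). Consider $n\ge2$ independent examples and predictors whose error sets form a class of VC dimension at most $r$. With probability at least $1-\beta$:

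- every empirical risk is within $C\sqrt{(r+\log(1/\beta))/n}$ of the true risk;
- every ERM has excess risk at most $C(\sqrt{R^*\Delta}+\Delta)$, where $R^*$ is the minimum risk and $\Delta=(r\log n+\log(1/\beta))/n$.

This applies to binary linear probes on $\mathbb R^r$.

**Fact 2** (Warren, 1968; Pollack and Roy, 1993). Any $L$ real polynomials of degree at most $D$ in $V$ variables realize at most $(CDL)^V$ sign patterns in $\{+,0,-\}^L$.

**Fact 3** (Forster, 2002, in the form of Hopkins et al., 2020). For every finite list of nonzero vectors in a space of dimension at most $D$, there are a subspace $U$ and an invertible linear map $\Lambda:U\to U$ with two properties. First, $U$ contains at least a $1/D$ fraction of the list. Second, for every unit vector $b\in U$, the average of $(b\cdot\Lambda w/\|\Lambda w\|)^2$ over the listed $w\in U$ is at least $1/(2D)$.

## Appendix B. Proofs

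### B.1 Proof of Theorem 1

**Necessity.** An optimal encoder is lossless, because the domains cover $\mathcal X$. Suppose that $g=\tau\circ f$ on $\operatorname{supp}s$. For $\lambda>0$, define a probe for $f$ by

$$
\theta_a=\theta^f_a+\lambda\,\theta^g_{\tau(a)} .
$$

On the source, the label $a=f(x)$ strictly maximizes the score of the first term and maximizes the score of the second. Hence $R_s^f(\theta)=0$.

Suppose that $g(x)\ne\tau(f(x))$ for some $x$, and let $x$ emit $z$. The map $\tau$ is onto, since every label of $g$ occurs in the source. Choose $b$ with $\tau(b)=g(x)$. Then $b\ne f(x)$ and $(\theta^g_{\tau(b)}-\theta^g_{\tau(f(x))})\cdot z>0$. For large $\lambda$, the probe errs on $(z,f(x))$. It therefore has positive risk on a domain containing $x$, contradicting optimality.

**Sufficiency.** Let $x$ emit exactly the vectors in $\mathrm{Cell}(x)$. Reading block $f$ solves task $f$, so the minimum source risk is zero. Let $\theta$ have $R_s^f(\theta)=0$, and write $\theta_{a,g}$ for block $g$ of $\theta_a$.

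Fix labels $a\ne b$ and a task $g$, and put $u=\theta_{a,g}-\theta_{b,g}$. Take any source points $x,x'$ with $f(x)=a$ and $f(x')=b$. The functional $\theta_a-\theta_b$ is positive on $\mathrm{Cell}(x)$. Within block $g$, this cell is closed under adding $\pm(1,\dots,1)$, and under adding $-e_c$ for $c\ne g(x)$. Repeating these steps gives

$$
\textstyle\sum_c u_c=0,\qquad u_c\le0\ \text{ for }c\ne g(x).
$$

The same argument at $x'$ gives $u_c\ge0$ for $c\ne g(x')$. Thus either $u=0$, or

$$
u=\lambda\,(e_{g(x)}-e_{g(x')})\quad\text{with }\lambda>0\text{ and }g(x)\ne g(x'). \tag{1}
$$

In the second case, $u$ determines $g(x)$. So $g$ is constant on the source points with $f=a$.

Call $g$ *active* if the vectors $\theta_{a,g}$, $a\in\mathcal Y_f$, are not all equal. If $g$ is active, every $a$ has some $b$ with $\theta_{a,g}\ne\theta_{b,g}$. Hence $g=\tau_g\circ f$ on the source for some map $\tau_g$. By identifiability, this holds on all of $\mathcal X$.

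Now let $x$ be any input, let $z\in\mathrm{Cell}(x)$, put $a=f(x)$, and take $b\ne a$. By (1), each nonzero block $g$ of $\theta_a-\theta_b$ contributes

$$
\lambda\,(z_{g,\tau_g(a)}-z_{g,\tau_g(b)})
$$

to $(\theta_a-\theta_b)\cdot z$. This is positive because $\tau_g(a)=g(x)\ne\tau_g(b)$. Some block is nonzero, since $\theta$ has zero source risk. So $\theta$ is correct on $(z,f(x))$. ∎

### B.2 Proof of Proposition 1

An unrestricted source risk minimizer can err on any vector that the source does not emit. Optimality therefore requires a vector emitted by both some $x\in\operatorname{supp}s$ and some $x'\in\operatorname{supp}t$. That vector determines every label, so $x$ and $x'$ have the same pattern. This is a contradiction.

Now suppose that an encoder with finitely many outputs is optimal for linear probes. Fix a task $f$. Let $K_s$ be the convex cone generated by the vectors $f(x)z$, where $x\in\operatorname{supp}s$ emits $z$. The probes with zero risk on $s$ form a nonempty set whose closure is the dual cone of $K_s$. By optimality, this set is the same for $s$ and $t$. Finitely generated cones are closed, so $K_s=K_t$.

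This cone is nonzero and pointed, because $\theta^f$ is positive on its generators. It has an extreme ray, which contains a generator from each domain. Thus $f(x)z=\lambda f(x')z'$ with $\lambda>0$, $x\in\operatorname{supp}s$ and $x'\in\operatorname{supp}t$. Applying $\theta^g$ and taking signs gives $f(x)g(x)=f(x')g(x')$ for every $g$. The two patterns agree up to sign, a contradiction. ∎

### B.3 Proof of Theorem 2

**The encoder.** Pad $G$ to exactly $N$ wires, and let $\mathcal C$ be the coefficient vectors of its gate inequalities. Its output, read in two's complement, is a linear function $w=Ab$ of the computation $b\in\{0,1\}^{N+1}$. Let $A_j$ be row $j$ of the integer matrix $A$. Put

$$
K=4^N,\qquad \eta=\frac1{16K^5},\qquad\delta=\frac1{3m}.
$$

Then $\|A_j\|_1<K$ and $\|\phi(x)\|_1<K$.

The representation lies in $\mathbb R^{N+1}\otimes\mathbb R^d$. With probability $1-\delta$, the encoder outputs the *clean vector* $e_0\otimes\phi(x)$. Otherwise it outputs a uniformly random member of the following list of $Q=O(N^2)$ *tests*:

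1. $(c+\eta e_0)\otimes(K\phi(x)\pm e_i)$, for $c\in\mathcal C$ and $i\le d$;
2. $\eta e_0\otimes\phi(x)\pm(A_j\otimes e_i-A_i\otimes e_j)$, for $i,j\le d$;
3. the pair $(\eta e_0-e_k)\otimes\phi(x)$ and $(e_k-(1-\eta)e_0)\otimes\phi(x)$, for $1\le k\le N$.

Fix a task $f$. A probe *passes* a vector $z$ emitted by $x$ if $f(x)\,\theta\cdot z>0$. Call $x$ *good* for $\theta$ if, at $x$, the probe passes the clean vector, all tests of types 1 and 2, and one test from each pair of type 3.

**Lemma 1.** *The minimum risk on any domain $s$ is $\delta N/Q$. If a probe has excess risk $\xi<\delta/Q$, then some input is good for it, and it fails the clean vector on a set of $s$-measure at most $2\xi$.*

*Proof.* Write $f=\sigma\operatorname{sign}(w\cdot\phi)$, where $\sigma=\pm1$ and $w=Ab$ for a computation $b$. Consider the probe $\sigma\,b\otimes w$. It passes the clean vector. It passes type 1, because $c\cdot b+\eta>0$ and $K|w\cdot\phi(x)|\ge K>|w_i|$. It passes type 2, because $w_jw_i-w_iw_j=0$. It passes exactly one test in each pair of type 3. So its error probability at every $x$ is $\delta N/Q$.

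Now take any probe and any $x$. If the probe fails the clean vector, its error probability at $x$ is at least $1-\delta\ge\delta N/Q+1/2$. If it passes the clean vector, it fails at least one test in each pair of type 3, because the pair sums to a negative multiple of the clean vector. Its error probability is then at least $\delta N/Q$, and at least $\delta(N+1)/Q$ unless $x$ is good. Averaging over $x\sim s$ proves all three claims. ∎

The next lemma shows that one good input controls the probe on all of $\mathcal X$.

**Lemma 2.** *If some input is good for $\theta$, then there is $g\in\mathcal F$ such that $g(x')\,\theta\cdot(e_0\otimes\phi(x'))>0$ for every $x'\in\mathcal X$.*

*Proof.* Let $x$ be good. Write $\theta=\sum_ke_k\otimes\theta_k$ and $\beta_k=f(x)\,\theta_k\cdot\phi(x)$. Since $\beta_0>0$, we may rescale $\theta$ so that $\beta_0=1$. The tests of type 1 give

$$
\Big\|\sum_kc_k\theta_k+\eta\theta_0\Big\|_\infty<K(c\cdot\beta+\eta)\qquad\text{for all }c\in\mathcal C. \tag{2}
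$$

In particular $c\cdot\beta>-\eta$. Taking $c=e_0$ gives $\|\theta_0\|_\infty<K$.

By type 3, each $k\ge1$ has $\beta_k<\eta$ or $\beta_k>1-\eta$. Set $b_k=0$ in the first case and $b_k=1$ in the second, and set $b_0=1$. Apply (2) with $c=e_k$ in the first case and $c=e_0-e_k$ in the second. In both cases $c\cdot\beta<\eta$, so

$$
|\beta_k-b_k|<\eta,\qquad\|\theta_k-b_k\theta_0\|_\infty<3K\eta. \tag{3}
$$

For each $c\in\mathcal C$, the integer $c\cdot b$ exceeds $-6\eta$ and is therefore nonnegative. Hence $b$ is a computation, and $w=Ab$ is an output of $G$.

The tests of type 2 give $\big|\sum_kA_{jk}\theta_{k,i}-\sum_kA_{ik}\theta_{k,j}\big|<\eta$. Together with (3), this yields

$$
|w_j\theta_{0,i}-w_i\theta_{0,j}|\le\eta+6K^2\eta\le7K^2\eta .
$$

Choose $j$ with $w_j\ne0$, and put $\lambda=\theta_{0,j}/w_j$. Since $|w_j|\ge1$, we have $\|\theta_0-\lambda w\|_\infty\le7K^2\eta$. Therefore

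$$
|\theta_0\cdot\phi(x')-\lambda\,w\cdot\phi(x')|\le7K^3\eta<\frac1{2K^2}\qquad\text{for all }x'\in\mathcal X. \tag{4}
$$

At $x'=x$ we have $|\theta_0\cdot\phi(x)|=1$ and $|w\cdot\phi(x)|\le K^2$, so $|\lambda|\ge1/(2K^2)$. Every $w\cdot\phi(x')$ is a nonzero integer. By (4), $\theta_0\cdot\phi(x')$ is nonzero and has the sign of $\lambda\,w\cdot\phi(x')$. Take $g=\operatorname{sign}(\lambda\,w\cdot\phi)\in\mathcal F$. ∎

**Approximate minimizers.** Let $\theta$ have excess source risk below $\delta/Q$. By Lemmas 1 and 2, it labels all clean vectors according to a task $g$ with $s(f\ne g)\le2\delta/Q\le\delta$.

With probability at least $1-m\delta=2/3$, the tasks $f$ and $g$ give the same labels to $m$ source inputs. So the expected target errors of any learner on $f$ and on $g$ sum to at least $\frac23\,t(f\ne g)$. This gives $t(f\ne g)\le3\,\mathrm{Opt}_m(s,t)$. Tests are emitted with probability $\delta$, so

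$$
R_t^f(\theta)\le3\,\mathrm{Opt}_m(s,t)+\delta. \tag{5}
$$

**Empirical minimizers.** Apply Fact 1 with $r=(N+1)d$, $R^*\le\delta$ and $\beta=\delta$. The excess risk of every ERM is below $\delta/Q$ once $\Delta$ is a small enough constant multiple of $\delta/Q^2$. This holds for $n\ge CN^6m\log(Nm)$. Thus (5) holds for every ERM with probability at least $1-\delta$, and $\mathrm{DG}_n(q;s,t)\le3\,\mathrm{Opt}_m(s,t)+2\delta$. ∎

### B.4 Proof of Proposition 2

We first select an ERM by a rule that depends only on inner products. Take training vectors $z_1,\dots,z_n$ with labels $y$, and a test vector $z_{n+1}$. For each $J\subseteq\{1,\dots,n\}$ indexing linearly independent vectors, let $\theta_{J,y}$ be the unique vector in their span with $\theta_{J,y}\cdot z_i=y_i$ for $i\in J$. Put $\theta_{\emptyset,y}=0$.

Some $\theta_{J,y}$ is an ERM. Indeed, let $I$ be the examples on which some ERM is correct. The polyhedron

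$$
\{\theta\in\operatorname{span}(z_i:i\in I):\ y_i\,\theta\cdot z_i\ge1\text{ for }i\in I\}
$$

is nonempty and contains no line, and its vertices have the required form. We select the first $J$, in a fixed order, with the fewest training errors. This choice does not depend on $z_{n+1}$.

Let $\Gamma$ be the Gram matrix of $z_1,\dots,z_{n+1}$. Consider the map from $y$ to the selected probe's sign on $z_{n+1}$. It is determined by the signs of

$$
\det\Gamma_{JJ}\qquad\text{and}\qquad y_J^\top\operatorname{adj}(\Gamma_{JJ})\,\Gamma_{Ji},
$$

over all $J$, $y_J$ and $i\le n+1$. These are $2^{O(n)}$ polynomials of degree at most $n$ in at most $(n+1)^2$ variables. By Fact 2, there are $2^{O(n^3)}$ such maps.

Restrict to tasks with $f(0)=1$, and index them by $w=(f(1),\dots,f(k))$. Once the training inputs and all encoded vectors are fixed, the prediction at $*$ is a function of $w$. It belongs to a set $H_n$ that depends on neither $h$ nor the encoder, with $|H_n|\le(k+1)^n2^{O(n^3)}$.

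Suppose $\mathrm{DG}_n\le2/5$. The law of the inputs and their encodings does not depend on $w$. By averaging, some member of $H_n$ agrees with $h$ on at least $3/5$ of all $w$. For a uniformly random $h$, Hoeffding's inequality bounds the probability of this by $|H_n|\exp(-2^k/50)$. For small enough $c$, the sum of these bounds over $n<c\,2^{k/3}$ tends to zero. ∎

### B.5 Proof of Theorem 3

**Part (b).** The learner encodes its training and test inputs. It chooses at most $n$ columns of the $n\times r$ training matrix that span the column space. These steps use no labels. Because the encoder is lossless, the system $y_i\,\theta\cdot z_i\ge1$ has a solution supported on the chosen coordinates. The circuit finds one with a fixed polynomial-time linear programming algorithm, and outputs its sign on the test vector. It has size $\mathrm{poly}(n,B)$. The solution is an ERM that does not depend on the test vector, so the error is at most $\alpha$.

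**Part (a).** Let $V$ be the span of $\mathcal F$. Choose a basis $f_1,\dots,f_d\in\mathcal F$, and put $\phi(x)=(f_1(x),\dots,f_d(x))\in\{\pm1\}^d$. The members of $V$ are the linear functions of $\phi$. They are determined by their values at some $d$ inputs, so $|\mathcal F|\le2^d$. Set $\gamma=\varepsilon/8$ and $\rho=\gamma/(Td)$.

We will run the learner on inputs fixed in advance, which the training sample may never contain. The next lemma lets us control the probe at those inputs.

**Lemma 3.** *Every domain $s$ has a set $S\subseteq\mathcal X$, its core, with $s(S)\ge1-d\rho$ and the following property. If $H\subseteq S$ and $s(S\setminus H)\le\rho$, then $\max_S|u|\le d\cdot d!\,\max_H|u|$ for all $u\in V$.*

*Proof.* Start with $S=\mathcal X$. While some such $H$ has $\operatorname{span}\phi(H)\ne\operatorname{span}\phi(S)$, replace $S$ by $H$. Each step lowers the dimension, so there are at most $d$ steps. At the end, for every such $H$ and every $x\in S$, the vector $\phi(x)$ is a combination of at most $d$ independent vectors from $\phi(H)$. Cramer's rule on a nonsingular square $\pm1$ submatrix bounds the coefficients by $d!$. ∎

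For each source $s$, fix its core $S_s$ and a reference input $o_s\in S_s$. Let $\tilde s$ be $s$ conditioned on $S_s$.

**Step 1: fixing runs of the learners.** For each $(s,t)\in\mathcal P$, draw $J=\lceil Cd/\gamma^2\rceil$ independent runs of its learner. A run consists of training inputs, a test input and a circuit. Put $L=\lfloor(\alpha+\gamma)J\rfloor$. By Hoeffding's inequality, Fact 1 and a union bound over $\mathcal F$, we can fix runs such that:

- (E1) for each task, at most $L$ runs predict incorrectly;
- (E2) at most $2\gamma J$ runs have a training input outside $S_s$;
- (E3) for all $f\in\mathcal F$ and $u\in V$, the probability $t(fu\le0)$ is at most $\gamma$ plus the fraction of test inputs at which $fu\le0$.

**Step 2: variables and inequalities.** We introduce variables $k$, each with a value $v_k(g)\ge0$ for every task $g$.

- Variable $0$ has value $1$.
- Variables $\sigma_1,\dots,\sigma_R$ have values $4^{-1},\dots,4^{-R}$. We write $\sigma_0=0$ for the unit variable.
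- For each run with source $s$, each of its $T+1$ inputs $a$ has a *label variable*, with value $(1+g(o_s)g(a))/2$. This is the bit for the label of $a$ under the task $g(o_s)g\in\mathcal F$.
- Each gate of each run has a variable, whose value is computed from that run's training label variables.
- Each run has a *mistake variable*, with value $|v_{\rm out}-v_{\rm test}|$. Here "out" is its output wire and "test" is its test label variable.
- There are $L$ *budget variables*, each with value $1$.

Let $\mathcal C$ consist of the gate inequalities of all runs, together with

$$
v_{\rm mistake}\ge\pm(v_{\rm out}-v_{\rm test}),\qquad v_{\rm budget}\le v_0,\qquad\sum_{\text{runs of }(s,t)}v_{\rm mistake}\le\sum v_{\rm budget},
$$

for every run, budget variable and pair. By (E1), $c\cdot v(g)\ge0$ for all $c\in\mathcal C$ and $g\in\mathcal F$. Put

$$
\eta=2^{-R},\qquad\zeta=d\cdot d!\,\eta,\qquad\zeta^*=4\cdot3^T\zeta,
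$$

and choose $R=O(T+d\log d+\log J)$ so that $6J\zeta^*<1$.

**Step 3: the encoder.** Write $[k,x]=e_k\otimes\phi(x)$. With probability $1-\gamma$, the encoder outputs the clean vector $[0,x]$. Otherwise it picks uniformly from the following list of $Q$ tests:

1. $[\sigma_{i-1},x]-2[\sigma_i,x]$, for $1\le i\le R$;
2. $[\sigma_R,x]+\sum_kc_k[k,x]$, for $c\in\mathcal C$;
3. $[\sigma_R,x]\pm\big(2[k,o_s]-[0,o_s]-[0,a]\big)$, for each label variable $k$, with its source $s$ and input $a$;
4. $[\sigma_R,x]+[k,x]\pm[k,x']$, for each source $s$ and each $k$ that is $0$ or a label variable, where $x'\sim\tilde s$ is drawn afresh.

All entries lie in $\{-2,\dots,2\}$. Both $Q$ and the dimension $r$ are polynomial in the stated parameters.

For a task $g=w_g\cdot\phi$, the probe $\theta^g=v(g)\otimes w_g$ satisfies $\theta^g\cdot[k,x]=v_k(g)g(x)$. It is correct on the clean vector and on types 1 and 2. It vanishes on the parenthesis in type 3. On type 4, its score times $g(x)$ is $4^{-R}+v_k(g)(1\pm g(x)g(x'))>0$. So the encoder is lossless.

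**Step 4: controlling the probe on the core.** Fix $(s,t)\in\mathcal P$ and $f\in\mathcal F$, and write $S=S_s$ and $o=o_s$. Let $\theta$ satisfy

$$
R_s^f(\theta)\le\kappa:=\frac{\gamma\rho}{4Q}.
$$

Define $u_k(x)=\theta\cdot[k,x]$, so that $u_k\in V$.

Say that $(x,x')$ *passes* if, at input $x$, the probe is correct on the clean vector, on all tests of types 1–3, and on all tests of type 4 with partner $x'$. Since $s(S)\ge1/2$, a pair drawn from $\tilde s\otimes\tilde s$ fails with probability at most $2Q\kappa/\gamma=\rho/2$. Hence there is $\bar x\in S$ for which

$$
H=\{x'\in S:\ (\bar x,x')\text{ and }(x',\bar x)\text{ both pass}\}
$$

has $\tilde s(H)\ge1-\rho$.

Rescale $\theta$ so that $\max_S|u_0|=1$, and set $\mu_k=f(\bar x)u_k(\bar x)$. Then $0<\mu_0\le1$. Type 1 gives $fu_{\sigma_R}\le\eta$ on $H\cup\{\bar x\}$.

Let $k$ be $0$ or a label variable, and let $x'\in H$. Type 4, used in both orders, gives $|u_k(x')|\le\mu_k+\eta$ and $\mu_k\le f(x')u_k(x')+\eta$. Thus $|u_k-\mu_kf|\le\eta$ on $H$. Since $u_k-\mu_kf\in V$, Lemma 3 gives

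$$
|u_k-\mu_kf|\le\zeta\ \text{ on }S,\qquad\text{and consequently}\qquad|\mu_0-1|\le\zeta. \tag{6}
$$

Type 2 at $\bar x$ gives

$$
c\cdot\mu\ge-\zeta\qquad\text{for all }c\in\mathcal C. \tag{7}
$$

For a label variable $k$ with source $s$ and input $a$, type 3 gives $|2u_k(o)-u_0(o)-u_0(a)|\le\zeta$. Multiply by $f(o)$, apply (6) at $o$, and use $2v_k(f)-1=f(o)f(a)$. The result is

$$
\big|\,2(\mu_k-v_k(f))-f(o)\,(u_0(a)-f(a))\,\big|\le5\zeta. \tag{8}
$$

**Step 5: the probe simulates the runs.** Consider a run of $(s,t)$ whose training inputs lie in $S$. By (6), $|u_0-f|\le2\zeta$ on $S$. By (8), each of its training label variables has $|\mu_k-v_k(f)|\le4\zeta$.

By (6) and (7), the gate inequalities hold for $\mu$ up to $3\zeta$ when $\mu_0$ is replaced by $1$. Suppose both inputs of a gate are within $\nu\ge3\zeta$ of their true values. If both true values are $1$, the gate's variable lies in $[-3\zeta,\,2\nu+3\zeta]$. Otherwise it lies in $[1-\nu-3\zeta,\,1+3\zeta]$. In each case it is within $3\nu$ of its true value. By induction, $|\mu_{\rm out}-v_{\rm out}(f)|\le\zeta^*$.

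Call such a run *bad* if it predicts correctly for the task $f(o)f$, but $fu_0\le0$ at its test input. In a bad run, $v_{\rm out}(f)=v_{\rm test}(f)$, while (8) gives $|\mu_{\rm test}-v_{\rm test}(f)|\ge1/2-5\zeta/2$. By (7),

$$
\mu_{\rm mistake}\ge|\mu_{\rm out}-\mu_{\rm test}|-\zeta\ge\tfrac12-2\zeta^* .
$$

Every other run has $\mu_{\rm mistake}\ge-\zeta$. By the budget inequalities, the mistake variables of $(s,t)$ sum to at most $L(1+\zeta)+\zeta\le L+3J\zeta$. So the number of bad runs is at most $2L+6J\zeta^*$, and hence at most $2L$.

By (E1) and (E2), $fu_0\le0$ at no more than $3L+2\gamma J$ test inputs. By (E3), $t(fu_0\le0)\le3\alpha+6\gamma$. Tests are emitted with probability $\gamma$, so $R_t^f(\theta)\le3\alpha+7\gamma$.

Finally, apply Fact 1 with $R^*=0$. For all $n$ above a polynomial $n_0$, every ERM has source risk at most $\kappa$ with probability at least $1-\gamma$. Therefore $\mathrm{DG}_n(q;s,t)\le3\alpha+8\gamma=3\alpha+\varepsilon$. ∎

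### B.6 Proof of Theorem 4

**The family.** Let $\ell=\lceil\log_2k\rceil\ge12$ and $\mathcal X=\{\pm1\}^k\cup\{*\}$. The source is uniform on the cube, and the target is the point mass at $*$. Let $f_0\equiv1$. For each $\ell$-element set $I\subseteq\{1,\dots,k\}$ and each $\sigma\in\{\pm1\}^I$, define a task that equals $-1$ at $*$ and on the subcube $x_I=\sigma$, and equals $1$ elsewhere. Let $\mathcal G$ be the set of these tasks, and put $\mathcal F_k=\pm(\{f_0\}\cup\mathcal G)$.

Use features $\phi(x)=(x,1,0)$ on the cube and $\phi(*)=(0,0,1)$. The task $f_0$ has weights $(0,1,1)$. The task indexed by $(I,\sigma)$ has weights $(-\sigma,\ell-1,-1)$, with $\sigma$ padded by zeros. So the description length is $\mathrm{poly}(k)$.

Consider the learner that outputs the common label if all training labels agree, and the minority label otherwise. Each subcube has probability between $1/(2k)$ and $1/k$. So $Ck$ examples give error at most $1/100$, and the learner has size $\mathrm{poly}(k)$.

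Now let $q$ be lossless, with $\mathrm{DG}_n(q;s,t)\le1/5$. We train on $f_0$. A *batch* consists of the independent encoded training vectors $Z_1,\dots,Z_n$ and the encoded test vector $Z_{n+1}$.

**Step 1: reducing the dimension.** Let $W_j$ be the span of $j$ independent batches. For a fresh batch, the probability that $Z_i$ lies outside $W_j$ but inside $W_j+\operatorname{span}(Z_{i'}:i'\ne i)$ is at most

$$
\mathbb P(Z_i\in W_{j+1})-\mathbb P(Z_i\in W_j).
$$

This holds because the other entries are independent of $Z_i$ and are distributed as part of a batch. Summing over $i\le n+1$ and $1\le j\le10(n+1)$ gives at most $n+1$.

We can therefore fix a realization $W$ of some $W_j$, of dimension at most $D=10(n+1)^2$, for which the following event has probability at least $9/10$:

$$
E:\quad\text{no entry outside }W\text{ lies in the span of }W\text{ and the other entries.}
$$

The space $W$ contains an emitted vector, so each $\theta^g$ has a nonzero orthogonal projection $w_g$ onto $W$. Apply Fact 3 to $(w_g)_{g\in\mathcal G}$, and let $\mathcal G'=\{g:w_g\in U\}$. Then $|\mathcal G'|\ge|\mathcal G|/D$.

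For $g\in\mathcal G'$, let $a_g$ be the unit vector along $\Lambda w_g$. For an emitted $z\in W$, let $b_z$ be the unit vector along $\Lambda^{-\top}P_Uz$, where $P_U$ is the orthogonal projection onto $U$. This is well defined, because

$$
0\ne\theta^g\cdot z=(\Lambda w_g)\cdot(\Lambda^{-\top}P_Uz).
$$

If $x$ emits $z\in W$, then

$$
\operatorname{sign}(a_g\cdot b_z)=g(x)\ \text{ for all }g\in\mathcal G',\qquad\mathbb E_{g\in\mathcal G'}(a_g\cdot b_z)^2\ge\frac1{2D}. \tag{9}
$$

**Step 2: the sample must exclude mixtures of wrong probes.** By the minimax theorem, every training sample satisfies exactly one of the following.

- (i) Some convex combination of the $a_g$ is positive on $b_{Z_i}$ for all $i\le n$ with $Z_i\in W$. This includes the case where there is no such $i$.
- (ii) Some probability vector $\mu$ on these indices has $a_g\cdot\sum_i\mu_ib_{Z_i}\le0$ for all $g\in\mathcal G'$.

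Take a sample in case (i) with $\mathbb P(E\mid\text{sample})>0$. Then a nonzero combination $\bar\theta$ of the $\theta^g$, $g\in\mathcal G'$, with nonnegative coefficients, is positive on the training vectors in $W$. It is negative on everything emitted by $*$.

The remaining training vectors are linearly independent modulo $W$. So there is $\xi\perp W$ such that $\bar\theta+\xi$ is positive on all training vectors. Let $W'$ be the span of $W$ and the training vectors. Choose $\xi'\perp W'$ with nonzero inner product with each of the countably many emitted vectors outside $W'$.

For every $\lambda$, both probes $\bar\theta+\xi\pm\lambda\xi'$ are ERMs for $f_0$. Both err on test vectors in $W$. On each test vector outside $W'$, one of them errs once $\lambda$ is large. Under $E$, the test vector is of one of these two kinds. Letting $\lambda\to\infty$, the worst ERM has target risk at least $\frac12\mathbb P(E\mid\text{sample})$.

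It follows that $\mathbb P(E\text{ and (i)})\le2/5$. Hence case (ii) has probability at least $1/2$.

Draw a sample conditioned on (ii), draw an index from its $\mu$, and let $(X,b)$ be the input and the vector $b_{Z_i}$ at that index. Then

$$
a_g\cdot\mathbb E[b]\le0\ \text{ for all }g\in\mathcal G',\qquad\mathbb P(X=x)\le2n\,2^{-k}\ \text{ for all }x. \tag{10}
$$

**Step 3: a Fourier bound.** For the task $g$ indexed by $(I,\sigma)$, define

$$
\psi_g(x)=2^{-\ell}\sum_{S\subseteq I,\ |S|\ge\ell/4}\ \prod_{i\in S}\sigma_ix_i .
$$

Summing over all $S\subseteq I$ would give the indicator of the subcube. By Hoeffding's inequality, the omitted terms total at most $e^{-\ell/8}\le1/4$ in absolute value. So $g\,(1-2\psi_g)\ge1/2$ on the cube. By (9),

$$
(a_g\cdot b)(1-2\psi_g(X))\ge\tfrac12|a_g\cdot b|\ge\tfrac12(a_g\cdot b)^2 .
$$

Average over $(X,b)$ and $g\in\mathcal G'$, and use (9) and (10). This gives

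$$
\mathbb E_{g\in\mathcal G'}\big\|\mathbb E[\psi_g(X)\,b]\big\|\ge\frac1{8D}. \tag{11}
$$

Let $v(x)=2^k\,\mathbb E[b\,\mathbf 1\{X=x\}]$, with Fourier coefficients $\hat v(S)$. By (10) and Parseval's identity,

$$
\sum_S\|\hat v(S)\|^2\le2^k\sum_x\mathbb P(X=x)^2\le2n .
$$

For uniform $g\in\mathcal G$, averaging over $\sigma$ removes the cross terms in the expansion of $\psi_g$. Since $\mathbb P(S\subseteq I)\le(\ell/k)^{|S|}$,

$$
\mathbb E_{g\in\mathcal G}\big\|\mathbb E[\psi_g(X)\,b]\big\|^2=4^{-\ell}\sum_{|S|\ge\ell/4}\mathbb P(S\subseteq I)\,\|\hat v(S)\|^2\le2n\,(\ell/k)^{\ell/4}.
$$

By (11) and $|\mathcal G'|\ge|\mathcal G|/D$, the left side is at least $1/(64D^3)$. Thus $128\,nD^3\ge(k/\ell)^{\ell/4}$. Since $D=10(n+1)^2$ and $\ell=\lceil\log_2k\rceil$, we conclude that $n\ge k^{\Omega(\log k)}$. ∎
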